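\documentclass[a4paper]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Hs}{H^{\theta}_{m,n}}

\begin{document}

\title{On the Role of Dimension in $m$-Spacing ICA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $m$-spacing estimator of entropy serves in independent component analysis
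as a slow but reliable alternative to fastICA. It is consistent along a fixed
direction, but it is used by minimising over all directions. Here we determine
exactly when it is consistent along all directions at once. For $n$
observations in $p$ dimensions and $m=o(n)$, this happens if and only if
$m\ge p$. In fixed dimension we need only finite variance and finite entropy.
In growing dimension the result covers log-concave data and independent sources
with densities of bounded variation. We also find the necessary and sufficient
condition when the normalised spacings are given a floor $\theta$. At the
resulting threshold, and for $m\to\infty$, the search overstates the largest
negentropy by $(p/n)\log\bigl(n/(m\theta)\bigr)+o(1)$ for all of these
distributions, and yet it still returns a correct direction.
\end{abstract}

\section{Introduction}\label{secIntro}

Independent Component Analysis (ICA) and projection pursuit look for directions
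along which whitened data have low entropy. Entropy has to be estimated from
the sample, and the choice of estimator decides which patterns can be found.
The fastICA method \citep{HO} relies on the expectation of a single non-linear
function. \citet{ISV} showed that it can overlook even a pattern of empty
parallel bands in a Gaussian cloud. They recovered the bands by minimising the
$m$-spacing estimator of \citet{Vasicek} instead, taking $m=\sqrt n$ for a
sample of size $n$, as in the ICA algorithm of \citet{LMF}.

The justification they give for this benchmark is that the estimator is
consistent \citep{Hall,Beirlant}. This is a statement about one direction,
chosen before the data are seen. A search over the sphere can also select
directions along which observations line up by chance, and the logarithm of a
spacing puts no limit on the reward for this. \citet{LMF} observed false minima
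of this kind in small samples. It is therefore natural to ask in how many
dimensions the benchmark can be trusted.

Chance structure in projections has mostly been studied for Gaussian data and
at a fixed resolution. When the dimension $p$ is $o(n)$, the empirical
distribution of every projection is close to Gaussian, and this fails when $p$
is proportional to $n$ \citep{DF,BKN}. The work closest to ours is that of
\citet{MZ}. For Gaussian data with $n/p\to\alpha$, they show that every
limiting projection is within a small Wasserstein distance, governed by a
resolution $\varepsilon$, of a distribution with relative entropy at most
$\alpha^{-1}\log(C/\varepsilon)$. They also construct non-Gaussian projections
by the second moment method. For the kurtosis index, failures caused by
dimension are studied by \citet{GG}. These results do not decide our question,
because $m$-spacings resolve the data at the vanishing scale $m/n$ and below.
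Both thresholds found here lie in the range $p=o(n)$, where the empirical
distribution function of every projection is still accurate.

In this article we show that, for $m=o(n)$, the $m$-spacing estimator is
consistent uniformly over all directions \emph{if and only if $m\ge p$}.
Necessity is easy to see: any $p$ observations lie in a hyperplane, so for
$p>m$ some projection has a zero spacing. The substance of the result is that
there is no other obstruction. Even when $m=p$, and even when $p$ is nearly
proportional to $n$, the many sets of $p+1$ observations which almost lie in a
hyperplane do no harm.

The obvious remedy for zero spacings is to replace each normalised spacing by
its maximum with a floor $\theta\to0$. Theorem~\ref{thmMain} shows that uniform
consistency then holds if and only if
\begin{equation}\label{eqCond}
  p\log\frac nm+(p-m)_+\log\frac1\theta=o(n).
\end{equation}
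With the convention $0\cdot\infty=0$, this includes the original estimator as
the case $\theta=0$. Theorem~\ref{thmBias} describes the threshold at which
$p\log(n/m)$ is proportional to $n$. There, for $m\to\infty$ and as long as the
correction below has a finite limit,
\[
  \text{smallest estimated entropy}
  =\text{smallest true entropy}-\frac pn\log\frac{n}{m\theta}+o_P(1).
\]
The same correction can be attained close to any given direction. As a result,
the minimising direction remains correct although the reported value is wrong.
To our knowledge, neither the criterion nor this formula has appeared before.

Section~\ref{secSpacings} defines the estimator, and Section~\ref{secMethod}
sets out the method and our assumptions. The results are proved in
Section~\ref{secProofs} and applied to the banded data in
Section~\ref{secExample}. Section~\ref{secConclusion} discusses their limits.

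\section{Entropy and Spacings}\label{secSpacings}

The entropy of a density $f$ is $H[f]=-\int f\log f$. If $f$ is a density on
$\R$ with unit variance, its negentropy is $J[f]=\frac12\log(2\pi e)-H[f]$.

Let $y\in\R^n$ have order statistics $y_{(1)}\le\dots\le y_{(n)}$, with ties
broken arbitrarily, and let $1\le m<n$. For $1\le i\le n-m$ we call the ranks
$i,\dots,i+m$ the $i$th \emph{window}. For a floor $\theta\in[0,1)$, put
\[
  s_i=\frac nm\bigl(y_{(i+m)}-y_{(i)}\bigr),\qquad \bar s_i=\max(s_i,\theta).
\]
The estimator we consider is
\begin{equation}\label{eqEst}
  \Hs(y)=\frac1n\sum_{i=1}^{n-m}\log\bar s_i+b_m,\qquad
  b_m=\log m-\psi(m)\in(0,1],
\end{equation}
where $\psi=\Gamma'/\Gamma$. For $\theta=0$ this is the estimator used by
\citet{ISV}, and it may take the value $-\infty$. Since sorting does not
increase $\ell_1$ distances,
\begin{equation}\label{eqLip}
  \sum_i|s_i(y)-s_i(y')|\le\frac{2n}m\sum_k|y_k-y'_k|.
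\end{equation}

We will treat moderate, large and small spacings separately. For
$\tau\in(0,1)$ let $\ell_\tau(s)$ be $\log s$ truncated to the interval
$[\log\tau,-\log\tau]$, and define
\[
  T_\tau=\frac1n\sum_i\ell_\tau(s_i),\qquad
  U_\tau=\frac1n\sum_i\log^+(\tau s_i),\qquad
  L_\tau=\frac1n\sum_i\log^+(\tau/\bar s_i).
\]
Whenever $\theta\le\tau$ we have
\begin{equation}\label{eqSplit}
  \Hs=T_\tau+b_m+U_\tau-L_\tau .
\end{equation}

\section{The $m$-Spacing ICA Method}\label{secMethod}

Let $X\in\R^p$ have mean zero and identity covariance, and let the rows
$X_1,\dots,X_n$ of $D\in\R^{n\times p}$ be independent copies of $X$. The first
loading of $m$-spacing ICA is a minimiser $\hat w$ of $\Hs(Dw)$ over unit
vectors $w$. We write $f_w$ for the density of $w^\top X$ and put
$H^\ast=\inf_wH[f_w]$. The letter $w$ always denotes a unit vector.

The quantities $p$, $m$, $\theta$ and the law of $X$ may all depend on $n$.
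\emph{Throughout, $m/n\to0$ and $\theta\to0$.} In particular, $m$ may be
constant and $\theta$ may be zero. An event holds \emph{with high probability}
if its probability tends to one. Let $\cF$ be the set of all densities $f_w$,
for all $n$ and $w$.

\begin{assumption}\label{asMain}
The set $\cF$ is relatively compact in $L^1(\R)$. For each $n$ there is a random
variable $\rho\ge1$, defined jointly with $X$, such that
\begin{equation}\label{eqRho}
  \Ex\bigl[\rho^{-1}h(w^\top X)\bigr]\le\int_\R h
  \quad\text{for all $w$ and all measurable $h\ge0$},
\end{equation}
and the variables $\log\rho$ are uniformly integrable over $n$.
\end{assumption}

For the exact size of the error we will use a stronger condition.

\begin{assumption}\label{asBV}
There is a constant $B$ such that every $f\in\cF$ has total variation at most
$B$.
\end{assumption}

\begin{lemma}\label{lemExamples}
Assumption~\ref{asMain} holds if $X$ has a fixed density on a fixed $\R^p$ with
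finite entropy. It also follows from Assumption~\ref{asBV}. The latter holds in
any dimension if $X$ is log-concave, or if $X$ is an orthogonal mixture of
independent standardised sources whose densities have total variation at most a
constant $B_0$.
\end{lemma}

\begin{proof}
Suppose $X$ has a fixed density $f$, and let $\varphi_p$ be the standard
Gaussian density. Then $\rho=\max(1,f(X)/\varphi_p(X))$ satisfies
\eqref{eqRho}, and $\Ex\log\rho<\infty$ because the variance and entropy are
finite. Rotations act continuously on $L^1(\R^p)$ and taking a marginal is a
contraction, so $\cF$ is a continuous image of the orthogonal group and is
compact.

Under Assumption~\ref{asBV} we can take $\rho=\max(1,B)$. Relative compactness
follows from Helly's selection theorem and the bound on the variance.

A log-concave density with variance $\sigma^2$ is unimodal and bounded by
$1/\sigma$ \citep[Lemma~5.5]{LV}, so its variation is at most $2/\sigma$. This
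settles the log-concave case. Finally, by slicing into level sets, a density of
variation $b$ is a mixture of uniform densities on intervals whose lengths $l$
satisfy $\Ex(2/l)=b$ \citep{BCG}. Given these intervals for the sources $S_j$,
the sum $\sum w_jS_j$ is log-concave, and its density has variation at most
\[
  2\sqrt{12}\Bigl(\sum_jw_j^2l_j^2\Bigr)^{-1/2}\le2\sqrt{12}\sum_jw_j^2/l_j
\]
by Jensen's inequality. Averaging gives $B=\sqrt{12}\,B_0$.
\end{proof}

We will use two standard facts about empirical processes. Let
$\kappa=\sup_wn^{-1}\sum_k|w^\top X_k|$, and let $\mathcal D$ be the largest
difference between the empirical and true probabilities of a half-space.
Symmetrisation and contraction give $\Ex(\kappa-1)_+\le4\sqrt{p/n}$, and the
Vapnik--Chervonenkis bound gives $\Ex\mathcal D\le C\sqrt{p/n}$ with $C$
absolute \citep[Chapters 6--8]{Vershynin}. Thus
\begin{equation}\label{eqEmp}
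  \text{if $p=o(n)$, then $\kappa\le2$ with high probability and
  $\mathcal D=o_P(1)$.}
\end{equation}
We also use the inequality of \citet{McD}: a function of $r$ independent
variables, each of which can change its value by at most $c$, exceeds its mean
by $t$ or more with probability at most $\exp(-2t^2/(rc^2))$.

\begin{remark}\label{remWhite}
In practice the data are centred and whitened with their sample covariance
$\hat\Sigma$. Each projection of the whitened data is a shift of $aDw$ for some
$w$, where $a$ lies between the extreme eigenvalues of $\hat\Sigma^{-1/2}$, and
every $w$ occurs. Shifts leave \eqref{eqEst} unchanged and the factor $a$
changes it by at most $|\log a|$. Our conclusions therefore carry over whenever
$\hat\Sigma-I_p$ tends to zero in operator norm, in probability. This holds for
a fixed law, and for uniformly sub-Gaussian data with $p=o(n)$
\citep[Section~4.7]{Vershynin}.
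\end{remark}

\section{Errors in the $m$-Spacing Contrast Function}\label{secProofs}

Assumption~\ref{asMain} is in force throughout this section. In Step~1 we deal
with the moderate and large spacings in \eqref{eqSplit}, and in Step~2 with the
small ones. In Step~3 we construct directions with many small spacings and
obtain the criterion \eqref{eqCond}. In Step~4 we show that this construction
is optimal.

\subsection{Step 1.}

We begin with two deterministic bounds, neither of which depends on $m$.

\begin{lemma}\label{lemDet}
If $n^{-1}\sum_k|y_k|\le2$, then $U_\tau(y)\le9\tau^{1/3}$. For any $y$,
changing one entry changes $T_\tau(y)$ by at most $4/(n\tau^2)$.
\end{lemma}

\begin{proof}
Put $a_i=1+|y_{(i)}|$ and $z_i=y_{(i)}/a_i\in(-1,1)$. Checking the possible
signs shows that $y_{(i+m)}-y_{(i)}\le a_ia_{i+m}(z_{i+m}-z_i)$. Moreover
$\sum_i(z_{i+m}-z_i)\le2m$. H\"older's inequality gives
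$n^{-1}\sum_is_i^{1/3}\le(3\cdot3\cdot2)^{1/3}<3$, and the first claim follows
from $\log^+x\le3x^{1/3}$.

For the second claim, delete the observation of rank $r$, keeping the factor
$n/m$ in the spacings. Match window $i$ of the reduced sample with window $i$
of $y$ if $i<r$, and with window $i+1$ otherwise. One window of $y$ is left
over, and it contributes at most $\log(1/\tau)\le\tau^{-2}$ in absolute value
to $nT_\tau$. Matched windows differ only if $i<r\le i+m$, in which case the
right endpoint moves from $y_{(i+m)}$ to $y_{(i+m+1)}$. Put
\[
  t_j=\min\Bigl(\frac nm\bigl(y_{(j)}-y_{(r)}\bigr),\frac1\tau\Bigr),
  \qquad j\ge r.
\]
The function $\ell_\tau$ is non-decreasing, $\tau^{-1}$-Lipschitz and constant
beyond $1/\tau$. Since $y_{(i)}\le y_{(r)}$, the corresponding term increases
by at most $(t_{i+m+1}-t_{i+m})/\tau$. These bounds telescope to at most
$\tau^{-2}$. A deletion thus changes $nT_\tau$ by at most $2\tau^{-2}$, and a
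replacement by at most twice as much.
\end{proof}

It follows that for an independent sample from any density $f$,
\begin{equation}\label{eqConc}
  \Pb_f\bigl(|T_\tau-\Ex_fT_\tau|>\eta\bigr)\le2\exp(-n\eta^2\tau^4/8).
\end{equation}
Next we identify the mean.

\begin{lemma}\label{lemMean}
The variables $\log f(Y)$, where $f\in\cF$ and $Y$ has density $f$, are
uniformly integrable. The functional $H$ is bounded and uniformly
$L^1$-continuous on $\cF$. Moreover,
\[
  e(\tau):=\limsup_{n\to\infty}\,\sup_{f\in\cF}
  \bigl|\Ex_fT_\tau+b_m-H[f]\bigr|\to0\qquad\text{as }\tau\to0.
\]
\end{lemma}

\begin{proof}
Take $f=f_w$ and $Y=w^\top X$. We have
$\log^+f(Y)\le\log\rho+\log^+(f(Y)/\rho)$, and $\Ex[f(Y)/\rho]\le1$ by
\eqref{eqRho}. This controls the positive part. For the negative part,
H\"older's inequality gives
\[
  \Ex f(Y)^{-1/3}=\int f^{2/3}
  \le2^{2/3}\Bigl(\int(1+x^2)^{-2}\,dx\Bigr)^{1/3}.
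\]
This proves uniform integrability. For every $\xi>0$ the map
$a\mapsto a\,\ell_\tau(\xi/a)$ is $(1+\log(1/\tau))$-Lipschitz on $[0,\infty)$.
Hence $H$ is the uniform limit on $\cF$ of the bounded Lipschitz functionals
$\int f\,\ell_\tau(1/f)$, which gives the second claim.

Let $\Gamma_j$ be the partial sums of independent standard exponential
variables, independent of $Y$. Put $\xi_m=\Gamma_m/m$ and
$\Phi[f]=\Ex\,\ell_\tau(\xi_m/f(Y))$. The variable $\log\xi_m$ has mean $-b_m$
and variance $\psi'(m)\le\psi'(1)$. By uniform integrability,
$\Phi[f]+b_m\to H[f]$ as $\tau\to0$, uniformly in $m$ and $f\in\cF$.

It remains to show that $\Ex_fT_\tau-\Phi[f]\to0$ uniformly on $\cF$ for fixed
$\tau$. Both terms are $L^1$-Lipschitz in $f$ with constants depending only on
$\tau$. For the first term this follows from Lemma~\ref{lemDet} and a maximal
coupling of each observation. By compactness it is enough to treat one density
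$g$ with finitely many steps, of heights $g_j>0$ and masses $\mu_j$.

Generate the sample by applying the quantile function of $g$ to uniform order
statistics $V_{(i)}$. This function has slope $1/g_j$ on consecutive intervals
of lengths $\mu_j$. As $m=o(n)$ and $\max_i|V_{(i)}-i/n|=o_P(1)$, we can discard
a deterministic set of $o(n)$ indices so that, with high probability, $V_{(i)}$
and $V_{(i+m)}$ lie in the same interval as $i/n$ for all the others. For such
an index, $s_i=(n/m)(V_{(i+m)}-V_{(i)})/g_j$, and the right-hand side has the
law of $(n/\Gamma_{n+1})\,\xi_m/g_j$. Since $\ell_\tau$ is bounded and
$1$-Lipschitz in $\log s$, and $n/\Gamma_{n+1}\to1$, we obtain
$\Ex_gT_\tau=\sum_j\mu_j\Ex\,\ell_\tau(\xi_m/g_j)+o(1)=\Phi[g]+o(1)$.
\end{proof}

\begin{proposition}\label{propBulk}
If $p\log(n/m)=o(n)$, then for every $\tau\in(0,1)$,
\[
  \sup_w\bigl|T_\tau(Dw)+b_m+U_\tau(Dw)-H[f_w]\bigr|
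  \le e(\tau)+9\tau^{1/3}+o_P(1).
\]
\end{proposition}

\begin{proof}
We have $p=o(n)$, so \eqref{eqEmp} and Lemma~\ref{lemDet} bound $U_\tau$. The
sphere has a net of mesh $(m/n)^2$ with at most $(3n^2/m^2)^p=e^{o(n)}$ points.
By \eqref{eqConc}, $T_\tau(Dw)-\Ex T_\tau(Dw)=o_P(1)$ uniformly on the net. By
\eqref{eqLip}, passing from $w$ to a nearest point of the net changes $T_\tau$
by at most $2\kappa m/(n\tau)$ and its mean by at most $2m/(n\tau)$.
Lemma~\ref{lemMean} completes the proof.
\end{proof}

\subsection{Step 2.}

The same net does not control $L_\tau$, which has no bounded Lipschitz constant
when $\theta=0$. Instead we replace a direction having many small spacings by a
direction determined by a subset of the observations, and use the independence
of the others. This is in the spirit of sample compression \citep{FW}. The
replacement uses up $p-1$ short differences between observations. A window
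supplies $m$ of them, so for $m\ge p$ even the very smallest spacing is still
accounted for afterwards.

\begin{proposition}\label{propSmall}
If \eqref{eqCond} holds, then for every $\eta>0$,
\[
  \lim_{\tau\to0}\limsup_{n\to\infty}
  \Pb\Bigl(\sup_wL_\tau(Dw)>\eta\Bigr)=0.
\]
\end{proposition}

\begin{proof}
By \eqref{eqRho}, hyperplanes have probability zero. Hence, almost surely, no
hyperplane contains $p+1$ observations. Also, almost surely, any $p$ or fewer
differences $X_k-X_{c(k)}$ are linearly independent, provided that the indices
$k$ are distinct and none of them occurs among the indices $c(k)$. We work on
this event. If $\theta=0$, then \eqref{eqCond} forces $p\le m$ for large $n$,
so in all cases every $\bar s_i$ is positive for every $w$.

Put $\lambda=\tau^{1/9}$, $\sigma=\lambda m/n$ and
$r_n=(p-m)_+\log(1/\theta)=o(n)$. Consider any $w$, possibly depending on the
data. List the windows with $\bar s_i\le\tau$ as $i_1,\dots,i_t$, in increasing
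order of $\delta_j:=(m/n)\bar s_{i_j}$. We may assume $t\ge1$. The sum
$S=\sum_{j=1}^t\log(\sigma/\delta_j)$ satisfies
\begin{equation}\label{eqS}
  nL_\tau(Dw)\le S\qquad\text{and}\qquad 8t\log(1/\lambda)\le S.
\end{equation}

\textbf{Centres and leaves.} Each window contains exactly one rank divisible by
$m+1$. Call the observation with this rank its \emph{centre} and the other $m$
observations its \emph{leaves}. Let $\cC$ and $\cK$ be the index sets of the
centres and leaves of the listed windows. They are disjoint, and
$|\cC|\le\min(t,n/m)$. For $k\in\cK$, take the first listed window $i_j$
containing it, let $c(k)$ be its centre, and put $\varepsilon_k=\delta_j$ and
$v_k=X_k-X_{c(k)}$. Then $|w^\top v_k|\le\varepsilon_k\le\sigma$.

The leaves of a window form a run of $m$ consecutive elements among the ranks
not divisible by $m+1$, and each run comes from at most two windows. If
$2l-1\le t$, the first $2l-1$ windows therefore give at least $l$ distinct
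runs, and so at least $m+l-1$ leaves have $\varepsilon_k\le\delta_{2l-1}$.
After deleting any set $\cA$ of at most $p-1$ leaves, at least $l-(p-m)_+$ of
these remain. We can thus assign to each such $l>(p-m)_+$ a different remaining
leaf with $\varepsilon_k\le\delta_{2l-1}$. The terms of $S$ are non-increasing
and lie between $0$ and $\log(1/\theta)$. Those with odd index sum to at least
$S/2$, and hence
\begin{equation}\label{eqLeaves}
  \sum_{k\in\cK\setminus\cA}\log(\sigma/\varepsilon_k)\ge\frac S2-r_n.
\end{equation}
If $|\cK|<p$, taking $\cA=\cK$ gives $S\le2r_n=o(n)$. From now on suppose that
$|\cK|\ge p$.

\textbf{Changing the direction.} The function
$N(u)=\sum_{k\in\cK}|u^\top v_k|/\varepsilon_k$ is a norm on $\R^p$, and
$N(w)\le|\cK|$. Let $u$ minimise $N$ on the Euclidean unit sphere. Then
$u/N(u)$ is a point of the unit ball of $N$ farthest from the origin, so it is
an extreme point of that ball. Consequently $u^\top v_k=0$ for all $k$ in some
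set $\cA$ of $p-1$ leaves. Indeed, otherwise $N$ would be linear near $u$ on a
two-dimensional subspace containing $u$, contradicting extremality. Using
$\log x\le x-1$,
\[
  \sum_{k\in\cK\setminus\cA}\log\frac{|u^\top v_k|}{\varepsilon_k}
  \le N(u)-|\cK\setminus\cA|\le p-1.
\]
Together with \eqref{eqLeaves}, this gives
\begin{equation}\label{eqVertex}
  \sum_{k\in\cK\setminus\cA}\log\frac{\sigma}{|u^\top v_k|}
  \ge\frac S2-r_n-p.
\end{equation}

\textbf{A first moment bound.} Consider all deterministic triples
$\omega=(\cC,\cA,c)$, where $\cC$ and $\cA$ are disjoint index sets with
$1\le|\cC|\le n/m$ and $|\cA|=p-1$, and $c\colon\cA\to\cC$. Let $u_\omega$ be
the unit normal to the vectors $X_k-X_{c(k)}$, $k\in\cA$, which is unique up to
sign. Let $\rho_k$ be the copy of $\rho$ belonging to $X_k$. For a constant
$M\ge1$ and $h(x)=(\sigma/|x|)^{1/2}\one\{|x|\le\sigma\}$, define
\[
  \Pi_\omega=\prod_{k\notin\cC\cup\cA}
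  \Bigl(1+\frac M{\rho_k}\sum_{j\in\cC}
  h\bigl(u_\omega^\top(X_k-X_j)\bigr)\Bigr).
\]
Given the observations indexed by $\cC\cup\cA$, the factors are independent.
Since $\int h=4\sigma$, each has mean at most $1+4M\lambda$ by \eqref{eqRho}.
Therefore
\[
  \Ex\sum_\omega\lambda^{|\cC|}\Pi_\omega
  \le(1+\lambda)^n\binom n{p-1}\Bigl(\frac nm\Bigr)^{p-1}e^{4M\lambda n}
  \le e^{5M\lambda n+o(n)},
\]
where we used $p\log(n/m)=o(n)$ and $p=o(n)$. By Markov's inequality, with high
probability
\begin{equation}\label{eqMarkov}
  \log\Pi_\omega\le|\cC|\log(1/\lambda)+5M\lambda n+o(n)
  \quad\text{for all }\omega.
\end{equation}

Put $R=\sum_{k=1}^n\log^+(\rho_k/M)$. For the triple obtained from $w$ above,
the factor of a leaf $k\notin\cA$ has logarithm at least
$\frac12\log(\sigma/|u^\top v_k|)-\log^+(\rho_k/M)$, and all factors are at
least one. By \eqref{eqVertex}, $\log\Pi_\omega\ge S/4-R-o(n)$. Comparing this
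with \eqref{eqMarkov} and using \eqref{eqS}, we find with high probability that
\[
  \sup_wL_\tau(Dw)\le8R/n+40M\lambda+o(1).
\]
By uniform integrability, $\sup_n\Ex R/n\to0$ as $M\to\infty$. Choosing first
$M$ large and then $\tau$ small proves the proposition.
\end{proof}

\subsection{Step 3.}

We now look for directions with too many small spacings. Suppose that
\begin{equation}\label{eqCrit}
  \frac pn\log\frac nm\to\gamma\in(0,\infty),
\end{equation}
and put $q=p/n$ and $\Omega=q^4n/m$. Then $q\to0$, so $p\log(1/q)=o(n)$ and
\begin{equation}\label{eqOmega}
  p\log(q\Omega)=\gamma n+o(n),\qquad q\Omega\to\infty.
\end{equation}
Let $w_0$ be any deterministic unit vector, depending on $n$, and let $\cB$ be
the closed ball with centre $\Omega w_0$ and radius $q\Omega$. We first show
that a positive fraction of the observations can be placed in thin parallel
bands whose normal is close to $w_0$. The proof strengthens a weak second
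moment bound by concentration, a device due to \citet{Frieze}.

\begin{lemma}\label{lemBands}
Assume \eqref{eqCrit}. Fix $0<\gamma'<\gamma$ and $\lambda>\max(1,\gamma)$. Put
$\beta=e^{-\lambda}$, $A=\Z+[-\beta/2,\beta/2]$ and
$r=\lfloor\gamma'n/\lambda\rfloor$. Then
\[
  N:=\max_{v\in\cB}\#\{k\le r:v^\top X_k\in A\}=r-o_P(n).
\]
\end{lemma}

\begin{proof}
The Riemann--Lebesgue lemma holds uniformly on the relatively compact set
$\cF$, so $\Ex\exp(2\pi i\,\xi^\top X)\to0$ as $\|\xi\|\to\infty$, uniformly in
$n$. Fix $\varepsilon>0$, and bound $\one_A$ above and below by trigonometric
polynomials with means sufficiently close to $\beta$. Let $d$ bound their
degrees. Expanding these polynomials, we obtain a constant $M$ such that
\[
  e^{-\varepsilon}\beta\le\Pb(v^\top X\in A)\le e^{\varepsilon}\beta
  \qquad\text{if }\|v\|\ge M,
\]
and such that
$\Pb(v^\top X\in A,\ v'^\top X\in A)\le e^{\varepsilon}\beta^2$ unless
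$\|av+a'v'\|<M$ for some non-zero integer pair $(a,a')\in[-d,d]^2$. By
\eqref{eqOmega}, for large $n$ all $v\in\cB$ have $\|v\|\ge M$, and the
proportion of exceptional pairs in $\cB\times\cB$ is at most
\[
  (2d+1)^2\bigl(M/(q\Omega)\bigr)^p=e^{-\gamma n+o(n)}\le\beta^r.
\]
Let $V$ be the proportion of $v\in\cB$ with $v^\top X_k\in A$ for all $k\le r$.
Then $\Ex V\ge e^{-\varepsilon r}\beta^r$ and
$\Ex V^2\le2e^{\varepsilon r}\beta^{2r}$. One observation changes $N$ by at
most one, so the Cauchy--Schwarz and McDiarmid inequalities give
\[
  \tfrac12e^{-3\varepsilon r}\le\Pb(V>0)\le\Pb(N=r)
  \le\exp\bigl(-2(r-\Ex N)^2/r\bigr).
\]
As $\varepsilon$ is arbitrary, $r-\Ex N=o(n)$. Since $N\le r$, the claim
follows.
\end{proof}

\begin{proposition}\label{propLower}
Assume \eqref{eqCrit}, and let $\zeta\in[0,\infty)$ satisfy
$\zeta\le\liminf q\log(1/\theta)$. For every $\eta>0$ there is a random unit
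vector $w$ with $\|w-w_0\|=o_P(1)$ such that, with high probability,
\[
  \Hs(Dw)\le H[f_w]-\gamma-\zeta+\eta.
\]
\end{proposition}

\begin{proof}
We use the notation of Lemma~\ref{lemBands}. The constants $\gamma'$, $\tau$
and $\lambda$ will be chosen at the end, in this order.

\textbf{The direction.} Choose a set $G\subset\{1,\dots,r\}$ of size $N$ and
integers $z_k$ such that the polyhedron
\[
  \mathcal P=\{v:|v^\top X_k-z_k|\le\beta/2\text{ for all }k\in G\}
\]
meets $\cB$. By compactness of $\cF$, there is a constant $a>0$ with
$\Pb(|u^\top X|\le a)\le\gamma'/(4\lambda)$ for all $n$ and all unit $u$. By
\eqref{eqEmp}, with high probability none of these slabs contains $r/2$
observations, while $N\ge r/2$. Any $v,v'\in\mathcal P$ satisfy
$|(v-v')^\top X_k|\le1$ for $k\in G$, so $\mathcal P$ then has diameter at most
$1/a$.

Let $v$ be a non-zero vertex of $\mathcal P$ and put $w=v/\|v\|$, taking
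$w=w_0$ if there is no such vertex. All choices are from countable lists, so we
can make $w$ a measurable function of $X_1,\dots,X_r$. With high probability
$\|v-\Omega w_0\|\le q\Omega+1/a$. Hence $\|v\|/\Omega\to1$ and $\|w-w_0\|\to0$
in probability.

\textbf{Counting spacings.} The statements in this part hold with high
probability. Put $y=Dw$. For $k\in G$, the point $y_k$ lies in one of the
disjoint intervals $[z-\beta/2,z+\beta/2]/\|v\|$, $z\in\Z$. Since $v$ is a
vertex, at least $p$ of these observations lie at endpoints. For $R\ge1$, at
most $3R\Omega$ of the intervals meet $[-R,R]$, and these have total length at
most $3R\beta$. By \eqref{eqEmp}, at most $2n/R$ observations lie outside
$[-R,R]$.

First take $R=q^{-2}$. A value shared by $j$ observations produces at least
$j-m$ zero spacings, so
\[
  \#\{i:s_i=0\}\ge p-2nq^2-6q^{-2}\Omega m=p(1-8q).
\]
Next take $R=\lambda^2$. At least $N-2n/R-3R\Omega m$ windows lie entirely
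within one of the intervals meeting $[-R,R]$. Almost every point of the line is
covered by at most $m$ windows, so the $s_i$ of these windows sum to at most
$3R\beta n$. All but $n/R$ of them therefore have $s_i\le\sigma$, where
$\sigma:=3\lambda^4e^{-\lambda}$. As $\Omega m=o(n)$,
\[
  \frac1n\#\{i:s_i\le\sigma\}\ge\frac{\gamma'}\lambda-\frac3{\lambda^2}-o_P(1).
\]
Take $\lambda$ so large that $\sigma\le\tau$. For large $n$ we have
$\theta\le\sigma$, and then
\[
  \log^+(\tau/\bar s_i)\ge\one\{s_i\le\sigma\}\log(\tau/\sigma)
  +\one\{s_i=0\}\log(\sigma/\theta).
\]
The two counts give
\begin{equation}\label{eqGain}
  L_\tau(Dw)\ge\Bigl(\frac{\gamma'}\lambda-\frac3{\lambda^2}\Bigr)
  \Bigl(\lambda-\log\frac{3\lambda^4}\tau\Bigr)+\zeta-o_P(1).
\end{equation}

\textbf{The remaining terms.} Form $D'$ by replacing the first $r$ rows of $D$
with independent copies. Given $w$, the entries of $D'w$ are an independent
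sample from $f_w$. Lemmas~\ref{lemDet} and~\ref{lemMean}, together with
\eqref{eqConc}, yield
\begin{equation}\label{eqRest}
  T_\tau(Dw)+b_m+U_\tau(Dw)
  \le H[f_w]+e(\tau)+9\tau^{1/3}+\frac{4\gamma'}{\lambda\tau^2}+o_P(1).
\end{equation}
The product in \eqref{eqGain} tends to $\gamma'$ as $\lambda\to\infty$. Choose
$\gamma'$ close to $\gamma$, then $\tau$ small, and then $\lambda$ large.
Inserting \eqref{eqGain} and \eqref{eqRest} into \eqref{eqSplit} completes the
proof.
\end{proof}

We can now give the criterion for uniform consistency.

\begin{theorem}\label{thmMain}
Suppose that Assumption~\ref{asMain} holds, $m/n\to0$ and $\theta\to0$. Then
\begin{equation}\label{eqUniform}
  \sup_w\bigl|\Hs(Dw)-H[f_w]\bigr|\to0\quad\text{in probability}
\end{equation}
if and only if \eqref{eqCond} holds. In that case
$H[f_{\hat w}]=H^\ast+o_P(1)$. In particular, for the original estimator
($\theta=0$), \eqref{eqUniform} holds if and only if $m\ge p$ for all large
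$n$.
\end{theorem}

\begin{proof}
If \eqref{eqCond} holds, then \eqref{eqUniform} follows from \eqref{eqSplit} and
Propositions~\ref{propBulk} and~\ref{propSmall} on letting $\tau\to0$. The
statement about $\hat w$ is an immediate consequence.

If \eqref{eqCond} fails, one of two cases occurs along a subsequence. In the
first, $p\log(n/m)\ge\gamma n$ for some constant $\gamma>0$. Keep only the
first $\lfloor\gamma n/\log(n/m)\rfloor$ coordinates of $X$. This preserves
Assumption~\ref{asMain} and gives \eqref{eqCrit}, so
Proposition~\ref{propLower} with $\zeta=0$ rules out \eqref{eqUniform}.

In the second case, $p\log(n/m)=o(n)$ and $(p-m)_+\log(1/\theta)\ge cn$ for
some $c>0$. Let $w$ be orthogonal to $X_2-X_1,\dots,X_p-X_1$. Then $Dw$ has at
least $p-m$ zero spacings, so $L_\tau(Dw)\ge c-o(1)$ for every fixed $\tau$.
Proposition~\ref{propBulk} with small $\tau$ again rules out \eqref{eqUniform}.

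Finally, for $\theta=0$ condition \eqref{eqCond} requires $p\le m$ for large
$n$. Conversely, $p\le m$ implies $p\log(n/m)\le m\log(n/m)=o(n)$.
\end{proof}

\subsection{Step 4.}

It remains to show that no direction does better than those of Step~3. As in
the outer bound of \citet{MZ}, we weigh the size of a net against a large
deviation estimate. To obtain the exact constant, we interpret the spacings as
the likelihood of a histogram.

\begin{proposition}\label{propUpper}
Suppose that Assumption~\ref{asBV} and \eqref{eqCrit} hold, $m\to\infty$, and
$q\log(1/\theta)\to\zeta<\infty$. Then
$\sup_w\bigl(H[f_w]-\Hs(Dw)\bigr)\le\gamma+\zeta+o_P(1)$.
\end{proposition}

\begin{proof}
The sphere has a net $\mathcal W$ of mesh $q\theta m/n$ with at most
$(3n/(q\theta m))^p=e^{(\gamma+\zeta)n+o(n)}$ points. By \eqref{eqLip}, passing
to a nearest point of $\mathcal W$ changes $\Hs(Dw)$ by at most $2\kappa q$.
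The true entropy also changes by $o(1)$, because
\begin{equation}\label{eqCont}
  H[f_w]-H[f_{w'}]\to0\quad\text{as }\|w-w'\|\to0,\text{ uniformly in }n.
\end{equation}
To see this, note that $\Ex|w^\top X-w'^\top X|\le\|w-w'\|$. Along any
subsequence on which $f_w$ and $f_{w'}$ both converge in $L^1$, their limits
therefore agree. Compactness gives $\|f_w-f_{w'}\|_1\to0$, and
Lemma~\ref{lemMean} applies. So it suffices to consider $w\in\mathcal W$.

Fix $\varepsilon\in(0,1)$. For $w\in\mathcal W$ put $g_w=\max(f_w,\varepsilon)$
and $y=Dw$; the entries of $y$ are almost surely distinct. Consider
deterministic index sets $\cC\subset\cO$ with $|\cC|\le n/m+1$ and
$|\cO|\le n/m+2m$. There are $e^{o(n)}$ such pairs. Define a function $h_\cC$
to equal $1/\max(n\Delta/m,\theta)$ on each gap of length $\Delta$ between
consecutive points of $\{y_k:k\in\cC\}$, and zero elsewhere. Then
$\int h_\cC\le1$. Since $f_w\le g_w$, conditioning on the observations in $\cC$
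gives
\[
  \Ex\prod_{k\notin\cO}\frac{h_\cC(y_k)}{g_w(y_k)}\le1.
\]
By Markov's inequality, with high probability all $w\in\mathcal W$ and all
pairs $(\cC,\cO)$ satisfy
\begin{equation}\label{eqLik}
  \frac1n\sum_{k\notin\cO}\log h_\cC(y_k)
  \le\gamma+\zeta+\frac1n\sum_{k\notin\cO}\log g_w(y_k)+o(1).
\end{equation}
The functions $\log g_w$ are uniformly bounded and have variation at most
$B/\varepsilon$. By \eqref{eqEmp} and integration by parts, the last average
equals
\[
  \int f_w\log g_w+o_P(1)=-H[f_w]+\int f_w\log^+(\varepsilon/f_w)+o_P(1),
\]
uniformly in $w$ and $\cO$.

Now put $Q=-\sum_i\log\bar s_i$. For some residue class modulo $m$, the terms
of $Q$ with $i$ in that class sum to at least $Q/m$. The corresponding windows
are adjacent, and each has $m-1$ observations in its interior. Let $\cC$ index
their endpoints, and let $\cO$ index all observations that are not interior to
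one of them. This pair is admissible, and for it the left-hand side of
\eqref{eqLik} is at least $(1-1/m)Q/n$. Since $m\to\infty$ and $H$ is bounded
on $\cF$, we obtain
\[
  -\Hs(Dw)\le\frac Qn
  \le\gamma+\zeta-H[f_w]+\int f_w\log^+(\varepsilon/f_w)+o_P(1)
\]
uniformly on $\mathcal W$. By Lemma~\ref{lemMean}, the integral tends to zero
with $\varepsilon$, uniformly on $\cF$.
\end{proof}

\begin{theorem}\label{thmBias}
Suppose that Assumption~\ref{asBV} holds, $m\to\infty$, $m/n\to0$,
$\theta\to0$, and
\[
  \frac pn\log\frac nm\to\gamma\in(0,\infty),\qquad
  \frac pn\log\frac1\theta\to\zeta\in[0,\infty).
\]
Then $\sup_w\bigl(H[f_w]-\Hs(Dw)\bigr)\to\gamma+\zeta$ in probability, and every
minimiser $\hat w$ satisfies
\[
  \Hs(D\hat w)=H^\ast-\gamma-\zeta+o_P(1),\qquad
  H[f_{\hat w}]=H^\ast+o_P(1).
\]
\end{theorem}

\begin{proof}
The first statement combines Propositions~\ref{propLower}
and~\ref{propUpper}. For the others, apply Proposition~\ref{propLower} with a
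direction $w_0$ for which $H[f_{w_0}]\le H^\ast+1/n$. Using \eqref{eqCont} and
Proposition~\ref{propUpper}, we find
\[
  H[f_{\hat w}]-\gamma-\zeta-o_P(1)\le\Hs(D\hat w)
  \le H^\ast-\gamma-\zeta+o_P(1).
\]
Since $H[f_{\hat w}]\ge H^\ast$, both claims follow.
\end{proof}

\section{Example}\label{secExample}

We return to the bands of \citet{ISV}, in a population version with additional
noise coordinates. Let $S$ be a Gaussian variable conditioned to avoid finitely
many bounded intervals of positive length, and then standardised. Write $J_0>0$
for its negentropy. Let $X=(S,Z_2,\dots,Z_p)$, where the $Z_j$ are standard
Gaussian and all coordinates are independent. Assumption~\ref{asBV} holds by
Lemma~\ref{lemExamples}, and Remark~\ref{remWhite} applies when $p=o(n)$.

The entropy power inequality in its linear form \citep{DCT} gives
$J[f_w]\le w_1^2J_0$, with equality along the first axis. Hence
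$H[f_{\hat w}]=H^\ast+o_P(1)$ implies $|\hat w_1|\to1$ in probability, which
means that the bands are found. With the customary window
$m=\lfloor\sqrt n\rfloor$, our results give the following.

\begin{enumerate}
\item If $p\le m$, the original estimator finds the bands, and the negentropy
it reports tends to $J_0$.

\item If $p\ge m+1$, the original estimator reports infinite negentropy. If
$p\ge m+2$, this value is attained in a direction with $w_1=0$, whose true
projection is exactly Gaussian. Indeed, we can take $w$ orthogonal to the first
axis and to $X_2-X_1,\dots,X_{m+1}-X_1$.

\item With the floor $\theta=1/\log n$, the estimator is uniformly consistent
if and only if $p=o(n/\log n)$.

\item With the same floor and $p\sim cn/\log n$, where $c>0$, we have
$\gamma=c/2$ and $\zeta=0$. The bands are still found, but the reported
negentropy tends to $J_0+c/2$. For purely Gaussian data it tends to $c/2$.
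\end{enumerate}

In the last case $c$ can be arbitrarily large compared with $J_0$. The bands
are then found even though almost all of the reported negentropy is due to
chance.

\section{Conclusions}\label{secConclusion}

We have shown that $m$-spacing ICA has a sharp dimension limit, set by the
length of its window. For a practitioner this suggests taking $m\ge p$, for
example $m=\max(p,\lfloor\sqrt n\rfloor)$. By Theorem~\ref{thmMain} this choice
is uniformly consistent whenever $p=o(n)$, and no choice of $m=o(n)$ and
$\theta\to0$ goes further. A shorter window requires a floor. If the dimension
then reaches the order $n/\log(n/m)$, the reported negentropy should be reduced
by $(p/n)\log(n/(m\theta))$ before it is read as evidence of structure.

Our results concern the global minimum of \eqref{eqEst}. They do not cover the
smoothing by replicated data proposed by \citet{LMF}, and a local search may
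stop short of the directions constructed in Step~3. This leads to the question:
\emph{how much of the spurious negentropy can be found in polynomial time?}
Theorem~\ref{thmBias} also leaves two cases open. \emph{What is the exact error
when $m$ is bounded?} Proposition~\ref{propLower} gives a lower bound in that
case, but we have not proved a matching upper bound. Finally, \emph{how far
beyond $p\asymp n/\log(n/m)$ does the minimising direction remain correct?}

\end{document}
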